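\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\kl}{kl}

\title{The Rate Penalty of Universal Rate-Distortion-Classification\\
Representations for Vector and Non-Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Nguyen and Bose~\cite{NNB} showed that, for a scalar Gaussian source with a jointly Gaussian label, one encoder can serve any family of distortion and classification constraints with no rate penalty. We extend this theorem to every finite-variance source in $\Rb^d$ and to any number of linear Gaussian labels. When the Fisher matrices of the labels are nonsingular, the penalty is at most $\Gamma+\min\{\delta,\frac d2\log 2\}$. Here $\Gamma$ is an explicit log-determinant of these matrices and $\delta$ is the divergence of the source from Gaussianity. In particular, every scalar source has penalty at most half a bit. For every Gaussian vector source the worst-case penalty is exactly $\Gamma$, and it vanishes if and only if all labels are isotropic. Non-Gaussian sources can be worse. We determine their exact worst-case penalty per dimension when the tightest classification constraints are close to their minimum possible values; it exceeds the Gaussian value by up to $1/(2e)$ nat. We also find the exact linear growth rate of the penalty for singular Fisher matrices, and a rate-independent bound that covers binary logistic labels.
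\end{abstract}

%=====================================================================
\section{Introduction}
Classical rate-distortion theory judges a compressed signal by one fidelity criterion~\cite{CT}. Compressed data are often also viewed by people or passed to classifiers. This has led to the rate-distortion-perception function of Blau and Michaeli~\cite{BM}, and to the rate-distortion-classification (RDC) function~\cite{Zhang23,Wang}. In the form given in~\cite{Wang}, the latter constrains the conditional entropy of a label given the reconstruction.

Each point of such a tradeoff may call for its own encoder. Zhang, Qian, Chen and Khisti~\cite{ZQCK} asked how much rate is lost if one encoder must serve all points and only the decoder may change. Nguyen, Nguyen and Bose~\cite{NNB} posed this question for the RDC function. Their main theorem~\cite[Theorem~5]{NNB} states that the loss, called the rate penalty, is zero for a scalar Gaussian source with one jointly Gaussian label under mean squared error (MSE). For other sources they describe what a given representation achieves, but they do not bound the penalty.

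This paper bounds the penalty for all finite-variance sources in all dimensions, with the theorem of~\cite{NNB} as the scalar Gaussian case. The bounds depend on the labels through a single number $\Gamma$, which measures how much the tasks disagree about the important directions of the source. We show that $\Gamma$ is the exact worst-case penalty of every Gaussian source (Theorem~\ref{thm:gauss}). No source exceeds it by more than half a bit per dimension (Theorem~\ref{thm:general}), and every source with finite differential entropy attains it at high rate (Theorem~\ref{thm:high}). Gaussianity cannot be dropped from the zero-penalty statement, even in one dimension (Proposition~\ref{prop:positive}). We then find the exact worst case over all sources under fine classification constraints (Theorem~\ref{thm:sharp}), and treat labels that are not Gaussian (Theorem~\ref{thm:labels}).

%=====================================================================
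\section{Related Work}
Universal RDC representations were introduced in~\cite{NNB,NNNB}. A later paper~\cite{Bern} gives linear-programming bounds on the penalty for a Bernoulli source under Hamming distortion. We know of no earlier rate-independent bound on the RDC penalty for vector sources or for general real sources.

The classification constraint alone is the information bottleneck~\cite{TPB}, whose Gaussian case is solved by reverse water-filling~\cite{Chechik}. The closest work on several tasks is by Stiles and Wornell~\cite{SW}. For a Gaussian source they minimize a weighted average of the losses of several linear Gaussian labels. They reduce this to a covariance program, find its high-rate solution, and bound the relative loss of a fixed surrogate task when the signal-to-noise ratio is bounded. We instead require each task to match its own optimum, and we bound the additional rate, for arbitrary sources and signal-to-noise ratios. Encoders that output simulated labels appear in~\cite{Lib}; we use simulated labels as a proof device.

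That an additive Gaussian test channel is within half a bit of the MSE rate-distortion function is classical~\cite{ZF}. Zamir~\cite{Zamir} and Lastras and Berger~\cite{LB} used this idea to bound the losses in Wyner--Ziv coding and successive refinement. Our half-bit argument builds on theirs. The new difficulty is that a conditional entropy constraint does not control the MSE of the competing encoder. Coding for an uncertain distortion measure is studied in~\cite{NSW,HOP}. In~\cite{HOP} the codebook is shared and the encoder knows the metric, whereas here the encoder is shared.

The ratio of arithmetic to geometric means is the familiar high-resolution cost of a mismatched bit allocation~\cite{GG}. Our $\Gamma$ is a minimax version of this ratio, expressed through the Kiefer--Wolfowitz duality of optimal design~\cite{KW}. Part of our contribution is that it bounds the Gaussian penalty at every rate.

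%=====================================================================
\section{Rate-Distortion-Classification Representations}
Logarithms are natural. The source $X\in\Rb^d$ has finite covariance $\Sigma$ and, without loss of generality, mean zero. It need not have a density. Its non-Gaussianity is
\[
\delta(X)=\KL\big(p_X\,\|\,\Nc(0,\Sigma)\big)=\tfrac12\log\det(2\pi e\Sigma)-h(X),
\]
with $\delta(X)=\infty$ if $X$ has no density. There are $K\ge1$ labels $S_1,\dots,S_K$. A \emph{representation} is the output of a channel whose only input is $X$. A \emph{reconstruction} is a representation with values in $\Rb^d$.

\textbf{Label model.} Except in Theorem~\ref{thm:labels}, the labels are linear Gaussian:
\begin{equation}\label{eq:model}
S_k=M_kX+N_k,\qquad N_k\sim\Nc(0,\Sigma_k)\ \text{independent of }X,\qquad \Sigma_k\succ0 .
\end{equation}
Every nondegenerate jointly Gaussian pair has this form after centering. The \emph{Fisher matrix} of $S_k$ is $J_k=M_k^\top\Sigma_k^{-1}M_k$. We assume $J_k\ne0$, since otherwise $S_k$ is independent of $X$. Reconstruction is treated as task $0$, with $J_0=I$.

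\textbf{Distortion and classification constraints.} For $C=(C_1,\dots,C_K)$, a reconstruction $\hat X$ \emph{meets} $(D,C)$ if
\[
\Ex\|X-\hat X\|^2\le D\qquad\text{and}\qquad H(S_k|\hat X)\le C_k,\quad k=1,\dots,K.
\]
For a continuous label, $H$ is differential entropy. The classification constraints are equivalent to
\[
I(X;S_k|\hat X)\le c_k,\qquad\text{where } c_k=C_k-H(S_k|X).
\]
We call $I(X;S_k|\hat X)$ the \emph{excess loss} for label $k$.

\begin{definition}[Information RDC Function~\cite{Wang}]
$R(D,C)$ is the infimum of $I(X;\hat X)$ over reconstructions that meet $(D,C)$. We write $\Omega(R)=\{(D,C):R(D,C)\le R\}$.
\end{definition}

%=====================================================================
\section{Universal Representations}
\subsection{Definitions}
Throughout, $\Theta$ is a nonempty set of constraints $(D,C)$ with $\sup_\Theta R(D,C)<\infty$.

\begin{definition}[Universal RDC Function and Rate Penalty~\cite{NNB}]
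A representation $Z$ is \emph{$\Theta$-universal} if each point of $\Theta$ is met by some reconstruction decoded from $Z$. Let $R(\Theta)$ be the infimum of $I(X;Z)$ over such $Z$. The \emph{rate penalty} is
\[
A(\Theta)=R(\Theta)-\sup_{(D,C)\in\Theta}R(D,C)\ \ge 0 .
\]
\end{definition}

\begin{definition}[Task Mismatch]
Suppose all $J_k$ are nonsingular. Put $g_k=(\det J_k)^{1/d}$ and $\bar J_k=J_k/g_k$. The \emph{task mismatch} is
\begin{equation}\label{eq:Gamma}
\Gamma=\max_{\lambda}\ \frac12\log\det\Big(\sum_{k=0}^K\lambda_k\bar J_k\Big),
\end{equation}
where $\lambda$ ranges over probability vectors on $\{0,\dots,K\}$.
\end{definition}

The mismatch is the value of a concave program. It does not involve the source distribution, and it is unchanged if any $J_k$ is rescaled. By Lemma~\ref{lem:KW}, $\Gamma\ge0$, with equality exactly when every $J_k$ is a multiple of $I$. In particular $\Gamma=0$ whenever $d=1$.

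\subsection{Main Results}
\begin{theorem}[Exact Worst-Case Rate Penalty for a Gaussian Source]\label{thm:gauss}
Let $X\sim\Nc(0,\Sigma)$ with $\Sigma\succ0$. If all $J_k$ are nonsingular, then
\[
\sup_\Theta A(\Theta)=\Gamma .
\]
Otherwise the supremum is infinite. Hence $A(\Theta)=0$ for every $\Theta$ if and only if every $J_k$ is a multiple of the identity.
\end{theorem}
\begin{proof}
Apply Theorems~\ref{thm:general} and~\ref{thm:high} below with $\delta(X)=0$.
\end{proof}

The matrices $\Sigma,J_1,\dots,J_K$ need not commute. The case $d=K=1$ is the zero-penalty theorem of~\cite{NNB}. The upper bound is a special case of the following result for arbitrary sources.

\begin{theorem}[Rate Penalty for a General Source]\label{thm:general}
Suppose all $J_k$ are nonsingular. For every source and every $\Theta$,
\begin{equation}\label{eq:main}
A(\Theta)\le\Gamma+\min\Big\{\delta(X),\ \frac d2\log2\Big\}.
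\end{equation}
More precisely, for every $R\ge0$ there is a reconstruction of rate at most $R+\Gamma+\min\{\delta(X),\frac d2\log 2\}$ whose distortion and $K$ classification losses are no larger than those of any reconstruction of rate at most $R$. It is a linear function of $X$ plus independent, possibly degenerate, Gaussian noise.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

Thus every scalar source, discrete or continuous, has penalty at most half a bit, whatever the number of labels and their noise levels. The next theorem shows that neither the term $\Gamma$ nor the nonsingularity assumption can be removed.

\begin{theorem}[Rate Penalty at High Rate]\label{thm:high}
Suppose $\delta(X)<\infty$, and let $R\to\infty$.
\begin{enumerate}
\item[(i)] If all $J_k$ are nonsingular, then $A(\Omega(R))\to\Gamma$.
\item[(ii)] In general, let $\mathcal L_r$ be the sum of the ranges of those $J_k$, $0\le k\le K$, that have rank at most $r$, with $\mathcal L_0=\{0\}$. Then
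\[
A(\Omega(R))=(\kappa-1)R+O(1),\qquad \kappa=\sum_{r=1}^d\frac{\dim\mathcal L_r-\dim\mathcal L_{r-1}}{r}.
\]
We have $\kappa>1$ exactly when some $J_k$ is singular.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

At finite rates a non-Gaussian source can have penalty larger than $\Gamma$. This already happens for a uniform scalar source with one label.

\begin{proposition}[Positive Rate Penalty for a Bounded Scalar Source]\label{prop:positive}
Let $d=K=1$, and let the support of $X$ be bounded and infinite. Then $A(\Omega(R))>0$ whenever $0<R<I(X;X)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:positive}.
\end{proof}

Here $I(X;X)$ is the entropy of $X$ if $X$ is discrete, and is infinite otherwise.

We next ask how far above $\Gamma$ the penalty can be. Let $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and define
\[
\psi(x)=\sup\Big\{p\log\frac qp:\ 0<p\le q<1,\ \kl(p,q)\le x\Big\},
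\qquad
c(\Theta)=\max_{1\le k\le K}\ \inf_{(D,C)\in\Theta}c_k .
\]
The number $c(\Theta)$ is small when, for each label, some constraint in $\Theta$ asks for nearly the smallest possible classification loss.

\begin{theorem}[Sharp Worst Case over All Sources]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose all $J_k$ are nonsingular. For every source and every $\Theta$,
\[
A(\Theta)\le\Gamma+\frac d2\,\psi\Big(\frac{2\Gamma}{d}\Big)+c(\Theta).
\]
\item[(ii)] For all $x>0$ and $\varepsilon>0$ there are a dimension $d$, a source, labels with $2\Gamma/d=x$, and a finite set $\Theta$ with $c(\Theta)\le\varepsilon$, such that
\[
A(\Theta)\ge\Gamma+\frac d2\big(\psi(x)-\varepsilon\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

So, as $c(\Theta)/d\to0$, the worst penalty per dimension at mismatch $2\Gamma/d=x$ tends to exactly $\frac12(x+\psi(x))$, against $x/2$ for Gaussian sources. The bounds $p\log(1/p)\le1/e$ and $p\log(q/p)\le q-p$, with Pinsker's inequality, give
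\[
\psi(x)\le\min\big\{1/e,\ \sqrt{x/2}\big\}.
\]
Taking $p=1/e$ and $q\to1$ shows that $\psi(x)\to1/e$ as $x\to\infty$. Therefore $A(\Theta)\le\Gamma+\frac{d}{2e}+c(\Theta)$, and the constant $\frac1{2e}$ nat, about $0.265$ bit, is optimal. In particular, a term linear in $d$ is necessary in~\eqref{eq:main}.

Finally, a rate-independent bound also holds for many labels outside the model~\eqref{eq:model}, including discrete ones.

\begin{theorem}[Rate Penalty for Non-Gaussian Labels]\label{thm:labels}
Let each $S_k$ be the output of a channel $p_k(\cdot|x)$, defined for all $x\in\Rb^d$, with $H(S_k)$ and $H(S_k|X)$ finite. Suppose there are matrices $J_k\succ0$ and a number $\xi\ge0$ such that, for each $k\ge1$:
\begin{enumerate}
\item[(a)] $\KL\big(p_k(\cdot|x)\,\|\,p_k(\cdot|x')\big)\le\frac12(x-x')^\top J_k(x-x')$ for all $x,x'$;
\item[(b)] for every $n\ge1$, some estimator $\tilde X$ based on $n$ conditionally independent copies of $S_k$ satisfies $\Ex\,(X-\tilde X)^\top J_k(X-\tilde X)\le\xi d/n$.
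\end{enumerate}
Then, with $\Gamma$ defined by~\eqref{eq:Gamma}, every $\Theta$ satisfies $A(\Theta)\le\Gamma+\frac d2\log\big(e(1+\xi)\big)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:labels}.
\end{proof}

%=====================================================================
\section{Illustrations}
\subsection{Rate Penalty for a Gaussian Source}
Let $d=2$ and $K=1$, and let $J_1$ have condition number $\chi$. The determinant in~\eqref{eq:Gamma} equals $1+\lambda_0\lambda_1(\chi^{1/2}+\chi^{-1/2}-2)$. For every source covariance, the worst-case penalty is therefore
\[
\Gamma=\log\frac{\chi^{1/4}+\chi^{-1/4}}{2}.
\]
This is about $0.085$, $0.227$ and $0.798$ bit for $\chi=4$, $10$ and $100$. For a single scalar label of a $d$-dimensional source, Theorem~\ref{thm:high} gives $A(\Omega(R))=(1-1/d)R+O(1)$. With a scalar label, the penalty is thus bounded only in the case $d=1$ considered in~\cite{NNB}.

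\subsection{Binary Labels}
Let $X$ have any distribution on $[-1,1]$. Take any number of binary labels with log-odds $a_kX+b_k$, where $a_k\ne0$ and $|a_k|+|b_k|\le u$. Condition (a) of Theorem~\ref{thm:labels} holds with $J_k=a_k^2/4$, because the logistic log-partition function has second derivative at most $1/4$.

For (b), clip the sample mean of the labels to $[(1+e^{u})^{-1},(1+e^{-u})^{-1}]$ and invert the link. The sample mean has conditional variance at most $1/(4n)$, and the logit is $4\cosh^2(u/2)$-Lipschitz on this interval. So (b) holds with $\xi=\cosh^4(u/2)$, and every $\Theta$ satisfies
\[
A(\Theta)\le\tfrac12\log\big(e(1+\cosh^4(u/2))\big).
\]

%=====================================================================
\section{Conclusion}
The cost of sharing one encoder between reconstruction and linear Gaussian labels is governed by the mismatch $\Gamma$ of their Fisher matrices. It is the exact worst-case penalty for Gaussian sources, and no source adds more than half a bit per dimension. Under fine classification constraints we found the exact amount that a source can add. Without that restriction we have not determined the smallest $\alpha$ for which $A(\Theta)\le\Gamma+\alpha d$ always holds. Our results place it between $0.265$ and $0.5$ bit.

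%=====================================================================
%=====================================================================
\newpage
\appendix
\begin{center}\large\bfseries Supplementary Material\end{center}

\section{Theoretical Results}
\subsection{Preliminary Lemmas}
For a representation $U$, let $E_U=\Ex[\Cov(X|U)]$. Then $E_U\preceq\Sigma$, and the error second-moment matrix of any estimator based on $U$ is at least $E_U$.

Only the pairwise laws of $(X,S_k)$ matter, so we take all channel noises to be independent. An encoder can simulate its own copy of a label, so a pair such as $(U,S_k)$ has the same joint law with $X$ as a representation. By sufficiency, a label~\eqref{eq:model} may be replaced by $J_k^{1/2}X+N$, with $N\sim\Nc(0,I)$, when computing excess losses.

We use the following standard facts~\cite{CT,PW}.
\begin{itemize}
\item \emph{Maximum entropy:} $h(X|U)\le\frac12\log\det(2\pi eE_U)$.
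\item \emph{Conditional entropy power inequality (EPI):} if $N$ is Gaussian and independent of $(X,U)$, then $e^{2h(X+N|U)/d}\ge e^{2h(X|U)/d}+e^{2h(N)/d}$.
\item \emph{Lower semicontinuity:} relative entropy and mutual information are lower semicontinuous under weak convergence.
\item \emph{AM--GM:} $\det(PP')^{1/d}\le\tr(PP')/d$ for $P,P'\succeq0$.
\end{itemize}
The first lemma is the Kiefer--Wolfowitz optimality condition~\cite{KW}.

\begin{lemma}\label{lem:KW}
If all $J_k$ are nonsingular, there is $Q\succ0$ with $\det Q=1$ and $\tr(\bar J_kQ)\le d\,e^{2\Gamma/d}$ for $k=0,\dots,K$. Moreover $\Gamma\ge0$, with equality if and only if $\bar J_k=I$ for all $k$.
\end{lemma}
\begin{proof}
Let $W=\sum_k\lambda_k\bar J_k$ attain~\eqref{eq:Gamma}. The derivative of $\log\det$ at $W$ in the direction $\bar J_k-W$ is nonpositive, so $\tr(\bar J_kW^{-1})\le d$. Take $Q=e^{2\Gamma/d}W^{-1}$.

The choice $\lambda_0=1$ gives $\Gamma\ge0$. If $\Gamma=0$, then AM--GM is tight for each $\bar J_kQ$, so $\bar J_k=Q^{-1}=\bar J_0=I$. The converse is immediate.
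\end{proof}

We fix this matrix $Q$ from now on.

\begin{lemma}\label{lem:immse}
Let $J\succeq0$ and $Y=J^{1/2}X+N$, with $N\sim\Nc(0,I)$ independent of $(X,U)$. Then
\[
\tfrac12\tr(JE_{U,Y})\le I(X;Y|U)\le\tfrac12\log\det(I+JE_U)\le\tfrac12\tr(JE_U).
\]
\end{lemma}
\begin{proof}
Put $Y^{\gamma}=\sqrt\gamma J^{1/2}X+N$. The I-MMSE identity~\cite{GSV}, which holds for every input of finite variance, gives after conditioning on $U$
\[
I(X;Y|U)=\tfrac12\int_0^1\tr(JE_{U,Y^\gamma})\,d\gamma .
\]
The integrand is nonincreasing, which proves the first inequality. The second is the maximum entropy bound for $h(Y|U)$. The third follows from $\log(1+v)\le v$.
\end{proof}

\begin{lemma}\label{lem:append}
Let $Z$ be $\Theta$-universal. Let $D_0$ be the distortion level of some point of $\Theta$. For each $k\ge1$, suppose that some point of $\Theta$ has $c_k\le D_k/2$. Then $T=(Z,S_1,\dots,S_K)$ satisfies
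\[
I(X;T)\le I(X;Z)+\tfrac12\sum_{k=1}^KD_k,\qquad \tr(J_kE_T)\le D_k\quad(k=0,\dots,K).
\]
\end{lemma}
\begin{proof}
By data processing, $\tr E_Z\le D_0$ and $I(X;S_k|Z)\le D_k/2$. The labels are conditionally independent given $(X,Z)$, so $I(X;S_1,\dots,S_K|Z)\le\sum_kI(X;S_k|Z)$. The trace bounds follow from $E_T\preceq E_{Z,S_k}\preceq E_Z$ and Lemma~\ref{lem:immse}.
\end{proof}

\begin{lemma}\label{lem:additive}
For $t>0$ let $Y_t=X+G$, where $G\sim\Nc(0,tQ)$ is independent of all other variables.
\begin{enumerate}
\item[(a)] For each $R'>0$, either $I(X;X)\le R'$ or $I(X;Y_t)=R'$ for some $t$.
\item[(b)] If a representation $T$ satisfies $\tr(J_kE_T)\le\xi\,t\tr(J_kQ)$ for some $k\in\{0,\dots,K\}$ and $\xi\ge0$, then $I(X;Y_t|T)\le\Gamma+\frac d2\log(1+\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the I-MMSE identity, $I(X;Y_t)$ is continuous in $t$ and tends to $0$ as $t\to\infty$. If it never equals $R'$, it is always below $R'$. Lower semicontinuity as $t\to0$ then gives $I(X;X)\le R'$.

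(b) Use Lemma~\ref{lem:immse}, the equalities $\det Q=\det\bar J_k=1$, and AM--GM:
\[
I(X;Y_t|T)\le\tfrac12\log\det\big(\bar J_k(Q+E_T/t)\big)\le\tfrac d2\log\frac{(1+\xi)\tr(\bar J_kQ)}{d}.
\]
Lemma~\ref{lem:KW} completes the proof.
\end{proof}

%---------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
Say that a reconstruction $\hat X$ \emph{dominates rate $R$} if every representation $U$ with $I(X;U)\le R$ satisfies
\[
\Ex\|X-\hat X\|^2\le\tr E_U,\qquad I(X;S_k|\hat X)\le I(X;S_k|U)\quad(k=1,\dots,K).
\]
For each $R\ge0$ we construct two such reconstructions, one for each term of the minimum. If $R>\sup_\Theta R(D,C)$, each of them meets every point of $\Theta$. Letting $R$ decrease to this supremum then gives~\eqref{eq:main}. Below, $U$ is any representation with $I(X;U)\le R$.

\subsubsection*{The half-bit bound}
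Let $R'=R+\Gamma+\frac d2\log2$. If $I(X;X)\le R'$, take $\hat X=X$. Otherwise take $\hat X=Y=Y_t$ with $I(X;Y)=R'$. Lemma~\ref{lem:additive}(b), applied with $\xi<1$, shows that for every $T$ and $k$,
\begin{equation}\label{eq:key}
I(X;Y|T)\ge R'-R\quad\Longrightarrow\quad\tr(J_kE_T)\ge t\tr(J_kQ).
\end{equation}

\textbf{Distortion constraint.} We have $I(X;Y|U)\ge I(X;Y)-I(X;U)\ge R'-R$. By~\eqref{eq:key} with $k=0$, $\tr E_U\ge t\tr Q=\Ex\|X-Y\|^2$.

\textbf{Classification constraints.} Suppose that $I(X;S_k|U)<I(X;S_k|Y)$ for some $k$. Then
\begin{align*}
I(X;Y|U,S_k)&\ge I(X;Y,S_k)-I(X;U,S_k)\\
&=R'+I(X;S_k|Y)-I(X;U)-I(X;S_k|U)\ >\ R'-R .
\end{align*}
Apply~\eqref{eq:key} to $T=(U,S_k)$. Together with Lemma~\ref{lem:immse} and $E_Y\preceq tQ$, it gives
\[
I(X;S_k|U)\ge\tfrac12\tr(J_kE_{U,S_k})\ge\tfrac t2\tr(J_kQ)\ge\tfrac12\tr(J_kE_Y)\ge I(X;S_k|Y).
\]
This is a contradiction, so $Y$ dominates rate $R$.

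\subsubsection*{The non-Gaussianity bound}
Assume $\delta=\delta(X)<\infty$, so that $\Sigma\succ0$. Write $Q^{-1/2}\Sigma Q^{-1/2}=O\diag(s_i)O^\top$ with $O$ orthogonal, and set
\[
E=Q^{1/2}O\diag\big(\min\{s_i,t\}\big)O^\top Q^{1/2}.
\]
Choose $t>0$ so that $\frac12\log(\det\Sigma/\det E)=R+\delta+\Gamma$. Define
\[
\hat X=(I-E\Sigma^{-1})X+G,\qquad G\sim\Nc(0,\,E-E\Sigma^{-1}E).
\]
The error $X-\hat X$ has mean zero and covariance $E$. In the diagonalizing coordinates, component $i$ of $\hat X$ is zero if $s_i\le t$. Otherwise it is the output of a Gaussian channel with signal-to-noise ratio $s_i/t-1$. Hence $I(X;\hat X)\le R+\delta+\Gamma$. For the competitor $U$,
\begin{equation}\label{eq:hU}
h(X|U)\ge h(X)-R=\tfrac12\log\det(2\pi eE)+\Gamma .
\end{equation}

\textbf{A matrix inequality.} We claim that, for every $k\in\{0,\dots,K\}$,
\begin{equation}\label{eq:matrix}
0\prec F\preceq\Sigma\ \text{ and }\ \det F\ge e^{2\Gamma}\det E\quad\Longrightarrow\quad\tr(J_kF)\ge\tr(J_kE).
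\end{equation}
Let $P=tQ-E\succeq0$. In the diagonalizing coordinates $P$ vanishes wherever $E$ and $\Sigma$ differ, so $\Sigma^{-1}P=E^{-1}P$. Since $F^{-1}\succeq\Sigma^{-1}$,
\[
\frac{\det(F+P)}{\det F}=\det(I+P^{1/2}F^{-1}P^{1/2})\ge\det(I+\Sigma^{-1}P)=\frac{\det(E+P)}{\det E}=\frac{t^d}{\det E}.
\]
Thus $\det(F+P)\ge t^de^{2\Gamma}$. By AM--GM and Lemma~\ref{lem:KW},
\[
\tr\big(\bar J_k(F+P)\big)\ge d\,t\,e^{2\Gamma/d}\ge t\tr(\bar J_kQ)=\tr\big(\bar J_k(E+P)\big),
\]
which proves~\eqref{eq:matrix}.

\textbf{Distortion constraint.} By~\eqref{eq:hU} and maximum entropy, $F=E_U$ satisfies the hypotheses of~\eqref{eq:matrix}. Taking $k=0$ gives $\tr E_U\ge\tr E$.

\textbf{Classification constraints.} Fix $k\ge1$. Change coordinates linearly so that $J_k=I$ and $\Sigma=\diag(\sigma_i^2)$. Statements~\eqref{eq:hU} and~\eqref{eq:matrix} are preserved, and the label may be taken to be $S=X+N$ with $N\sim\Nc(0,I)$.

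Let $F=\diag(f_i)$ with $f_i=\min\{\sigma_i^2,\theta\}$, where $\theta>0$ is chosen so that $\det F=e^{2\Gamma}\det E$. This is possible because $e^{2\Gamma}\det E\le\det\Sigma$. Let $\mathcal B=\{i:\sigma_i^2<\theta\}$. We prove
\begin{equation}\label{eq:sandwich}
I(X;S|\hat X)\le\tfrac12\log\det(I+F)\le I(X;S|U).
\end{equation}

For $i\in\mathcal B$ we have $E_{ii}\le\sigma_i^2=f_i<\theta$, and for $i\notin\mathcal B$ we have $f_i=\theta$. Concavity of $\log\det$ and~\eqref{eq:matrix} therefore give
\[
\log\det(I+E)-\log\det(I+F)\le\sum_i\frac{E_{ii}-f_i}{1+f_i}\le\frac{\tr E-\tr F}{1+\theta}\le0 .
\]
With Lemma~\ref{lem:immse} and $E_{\hat X}\preceq E$, this proves the left inequality in~\eqref{eq:sandwich}.

The right inequality is a form of the Gaussian bottleneck converse, which we prove by channel enhancement~\cite{WSS,LV}. Split $N=N'+N''$ into independent Gaussians with covariances $F/\theta$ and $I-F/\theta$. By~\eqref{eq:hU}, $h(X|U)\ge\frac12\log\det(2\pi eF)$. The EPI then gives
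\begin{equation}\label{eq:epi}
h(X+N'|U)\ge\tfrac12\sum_i\log\big(2\pi e(1+1/\theta)f_i\big).
\end{equation}
The components of $N''$ are independent of one another and of $U$, so
\begin{equation}\label{eq:enh}
h(S|U)-h(X+N'|U)=I(N'';S,U)\ge\sum_{i\in\mathcal B}I(N''_i;X_i+N'_i+N''_i)\ge\tfrac12\sum_{i\in\mathcal B}\log\frac{1+f_i}{(1+1/\theta)f_i}.
\end{equation}
The last step uses that, for a Gaussian input, Gaussian noise minimizes mutual information among independent additive noises of a given variance. Here the noise $X_i+N_i'$ has variance $(1+1/\theta)f_i$.

For $i\notin\mathcal B$ we have $(1+1/\theta)f_i=1+f_i$. Adding~\eqref{eq:epi} and~\eqref{eq:enh} therefore gives $h(S|U)\ge\frac12\log\det(2\pi e(I+F))$. Subtracting $h(N)$ proves~\eqref{eq:sandwich}, so $\hat X$ dominates rate $R$. \qed

%---------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}
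Define $t=t(R)$ by $R=h(X)-\frac d2\log(2\pi et)$, so that $t\to0$. Since $h(X)$ and $\Sigma$ are finite, $h(X+\sqrt sG)\to h(X)$ as $s\to0$ for any independent nondegenerate Gaussian vector $G$~\cite{LZ}. Hence, for each fixed $P\succ0$,
\begin{equation}\label{eq:hr}
I\big(X;X+\Nc(0,tP)\big)=R-\tfrac12\log\det P+o(1).
\end{equation}

Fix $\varepsilon\in(0,1)$. Taking $P=(1+\varepsilon)I$ shows that, for large $R$, the set $\Omega(R)$ contains a point with $D=(1+\varepsilon)td$. By maximum entropy and AM--GM, this point has $R(D,C)\ge R-\frac d2\log(1+\varepsilon)$. As $\varepsilon$ is arbitrary, $\sup_{\Omega(R)}R(D,C)=R-o(1)$. It remains to estimate $R(\Omega(R))$.

\textbf{Part (i), lower bound.} By~\eqref{eq:hr}, each reconstruction $X+\Nc(0,(1+\varepsilon)t\bar J_k^{-1})$ has rate at most $R$ for large $R$. For $k\ge1$, its excess loss for label $k$ is at most $\frac12(1+\varepsilon)tdg_k$ by Lemma~\ref{lem:immse}.

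Let $Z$ be $\Omega(R)$-universal. Lemma~\ref{lem:append} gives $T$ with $I(X;T)\le I(X;Z)+O(t)$ and $\tr(\bar J_kE_T)\le(1+\varepsilon)td$ for all $k$. Average these trace bounds with the optimal weights in~\eqref{eq:Gamma} and apply AM--GM. This yields $\det E_T\le((1+\varepsilon)t)^de^{-2\Gamma}$. By maximum entropy,
\[
I(X;Z)\ge R+\Gamma-\tfrac d2\log(1+\varepsilon)-O(t).
\]

\textbf{Part (i), upper bound.} Every point of $\Omega(R)$ has $D\ge td$ by maximum entropy, and $c_k\ge\frac d2\log(1+tg_k)$ by the EPI. Consider
\[
Y=X+\Nc\big(0,(1-\varepsilon)te^{-2\Gamma/d}Q\big).
\]
By Lemmas~\ref{lem:KW} and~\ref{lem:immse}, its distortion is at most $(1-\varepsilon)td$ and its excess losses are at most $\frac12(1-\varepsilon)tdg_k$. For small $t$ it therefore meets every point of $\Omega(R)$. By~\eqref{eq:hr} its rate is $R+\Gamma-\frac d2\log(1-\varepsilon)+o(1)$. Letting $\varepsilon\to0$ in both bounds proves (i).

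\textbf{Part (ii).} Constants below do not depend on $R$, and $R$ is large. Let $\mathcal V_k$ be the range of $J_k$ and let $r_k=\dim\mathcal V_k$. The projection of $X$ onto $\mathcal V_k$ has finite differential entropy, by subadditivity of entropy and finiteness of $h(X)$ and $\Sigma$. Maximum entropy, and the EPI in $\mathcal V_k$, then show that every point of $\Omega(R)$ satisfies
\begin{equation}\label{eq:orders}
D\ge a\,e^{-2R/d},\qquad c_k\ge a\,e^{-2R/r_k},
\end{equation}
for some constant $a>0$. Conversely, add white Gaussian noise of variance $\tr\Sigma/(e^{2R/r_k}-1)$ in $\mathcal V_k$ to this projection. The result has rate at most $R$. So $\Omega(R)$ contains a point with $D=O(e^{-2R/d})$ and, for each $k\ge1$, a point with $c_k=O(e^{-2R/r_k})$.

Let $Z$ be $\Omega(R)$-universal and let $T$ be given by Lemma~\ref{lem:append}. For each fixed $v\in\mathcal V_k$ we have $v^\top E_Tv=O(e^{-2R/r_k})$. Since $v\mapsto(v^\top E_Tv)^{1/2}$ is a seminorm, it follows that $v^\top E_Tv=O(e^{-2R/r})$ for each fixed $v\in\mathcal L_r$. Hadamard's inequality, in an orthonormal basis adapted to $\mathcal L_1\subseteq\dots\subseteq\mathcal L_d=\Rb^d$, gives $\det E_T=O(e^{-2\kappa R})$. Hence $I(X;Z)\ge\kappa R-O(1)$.

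For the upper bound, let $\Pi_r$ be the orthogonal projector onto $\mathcal L_r\cap\mathcal L_{r-1}^\perp$. Take
\[
Y=X+\Nc(0,P),\qquad P=a'\sum_{r=1}^de^{-2R/r}\Pi_r .
\]
Because $\mathcal V_k\subseteq\mathcal L_{r_k}$, we have $\tr(J_kP)\le a'e^{-2R/r_k}\tr J_k$. For a small constant $a'>0$, Lemma~\ref{lem:immse} and~\eqref{eq:orders} show that $Y$ meets every point of $\Omega(R)$. Its rate is at most $\frac12\log(\det(\Sigma+P)/\det P)=\kappa R+O(1)$.

Finally, the numerators in $\kappa$ sum to $d$. So $\kappa\ge1$, with equality exactly when $\mathcal L_{d-1}=\{0\}$. \qed

%---------------------------------------------------------------------
\subsection{Proof of Proposition~\ref{prop:positive}}\label{app:positive}
Let $\mathcal K$ be the compact support of $X$, and write $S=S_1$. Describe a representation by the law of its posterior $\nu$ on $\mathcal K$. The possible laws are those with barycenter $p_X$, and they form a weakly compact set. The rate is the mean of $\KL(\nu\|p_X)$, which is lower semicontinuous. The minimum MSE is the mean of the variance of $\nu$, and the excess loss is the mean of $I(X;S)$ computed under $X\sim\nu$. These two functions of $\nu$ are bounded and weakly continuous, the latter by dominated convergence of the output entropy.

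Hence the minimum distortion $D^*(R)$ and the minimum excess loss $c^*(R)$ at rate at most $R$ are attained. Both are convex, by time-sharing, and decrease to $0$ as $R\to\infty$. Both are positive for $R<I(X;X)$, since a zero value forces the posteriors to be point masses. At any $R\in(0,I(X;X))$, both therefore have a finite, strictly negative subgradient.

The set $\Omega(R)$ contains a point with distortion $D^*(R)$. It also contains a point with excess loss $c^*(R)$, since a posterior can be mapped injectively and measurably into $[0,1]$ and used as a reconstruction.

Suppose $A(\Omega(R))=0$. Then $R(\Omega(R))\le R$, and compactness gives one representation $Z$ of rate at most $R$ that attains both minima. By the subgradient inequalities there are $\alpha,\beta>0$ such that $Z$ minimizes both
\[
I(X;U)+\alpha E_U\qquad\text{and}\qquad I(X;U)+\beta I(X;S|U)
\]
over all representations $U$.

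We now use the classical Gibbs form of the optimal channels~\cite{CT,TPB}. Let $q$ be the law of $Z$, let $m_z=\Ex[X|Z=z]$, and let $r_z$ be the density of $S$ given $Z=z$. Define
\[
\ell_0(x,z)=\alpha(x-m_z)^2,\qquad\ell_1(x,z)=\beta\KL(p_{S|X=x}\|r_z).
\]
Both are bounded for $x\in\mathcal K$. For any channel $p_{U|X}$ into the alphabet of $Z$, the quantity $\Ex\,\KL(p_{U|X}(\cdot|X)\|q)+\Ex\,\ell_j(X,U)$ is at least the corresponding objective above, with equality at $U=Z$. So $p_{Z|X}$ minimizes this quantity. Its unique minimizer has density proportional to $e^{-\ell_j(x,z)}$ with respect to $q$.

This holds for both $j=0$ and $j=1$, so $\ell_0-\ell_1$ is almost everywhere a function of $x$ alone. For almost every pair $(z,z')$, therefore,
\begin{equation}\label{eq:analytic}
\alpha\big[(x-m_z)^2-(x-m_{z'})^2\big]=\beta\int p_{S|X}(s|x)\log\frac{r_{z'}(s)}{r_z(s)}\,ds\qquad\text{for $p_X$-almost every }x.
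\end{equation}
The Gibbs form also shows that the posteriors have densities with respect to $p_X$ that are bounded above and away from zero. Thus $\log(r_{z'}/r_z)$ is bounded, and the right side of~\eqref{eq:analytic} is a bounded real-analytic function of $x\in\Rb$.

By continuity the two sides agree on $\mathcal K$. Since $\mathcal K$ has an accumulation point, they agree on $\Rb$. The left side is affine with slope $2\alpha(m_{z'}-m_z)$, so $m_z=m_{z'}$. This gives $D^*(R)=\operatorname{Var}(X)=D^*(0)$, which contradicts the negative subgradient at $R$. \qed

%---------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The upper bound refines a good encoder for each task and averages the results. Write $\log^+v=\max\{\log v,0\}$.

\begin{lemma}\label{lem:refine}
Let $W,W'\succ0$, and let $a_1,\dots,a_d$ be the eigenvalues of $W^{-1}W'$. For every representation $T$ there is a representation $T'$ with
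\[
I(X;T')+\tfrac12\tr(WE_{T'})\le I(X;T)+\tfrac12\tr(W'E_T)+\tfrac12\sum_i\log^+\frac1{a_i}.
\]
\end{lemma}
\begin{proof}
Choose coordinates in which $W=I$ and $W'=\diag(a_i)$, and put $v_i=(E_T)_{ii}$. Form $T'$ by appending $X_i+\Nc(0,v_i/(v_i-1))$ to $T$ for each $i$ with $v_i>1$. Each such observation costs at most $\frac12\log v_i$ in rate. By linear estimation, it reduces the MSE in coordinate $i$ to at most $1$.

The left side is thus at most $I(X;T)+\frac12\sum_if(v_i)$, where $f(v)=v$ for $v\le1$ and $f(v)=1+\log v$ for $v>1$. It remains to check that $f(v)\le av+\log^+(1/a)$. For $a\ge1$ this follows from $f(v)\le v$. For $a<1$ the right side is the tangent to the concave function $f$ at $1/a$.
\end{proof}

\subsubsection*{Part (i)}
Fix $R>\sup_\Theta R(D,C)$. Put $D_0=\inf_\Theta D$, and $D_k=2\inf_\Theta c_k$ for $k\ge1$. For each $\varepsilon>0$ and each $k$ there is a representation $T_k$ with
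\begin{equation}\label{eq:Tk}
I(X;T_k)\le R+c(\Theta)+\varepsilon,\qquad\tr(J_kE_{T_k})\le D_k+\varepsilon .
\end{equation}
To see this, take a reconstruction $U$ of rate at most $R$ that meets a point of $\Theta$ within $\varepsilon/2$ of the $k$th infimum. For $k=0$ set $T_0=U$. For $k\ge1$ set $T_k=(U,S_k)$, and use the chain rule and Lemma~\ref{lem:immse}.

If some $D_k=0$, then $\Ex[X|T_k]\to X$ in $L^2$ as $\varepsilon\to0$. Lower semicontinuity gives $I(X;X)\le R+c(\Theta)$, and $Z=X$ proves the claim. So assume that all $D_k$ are positive.

\textbf{Duality.} Let $\rho(y_0,\dots,y_K)$ be the infimum of $I(X;T)$ subject to $\tr(J_kE_T)\le y_k$ for all $k$. On $(0,\infty)^{K+1}$ this function is finite, nonincreasing and, by time-sharing, convex. Write $\rho^*=\rho(D_0,\dots,D_K)$. If $T$ is feasible for $\rho^*$, then $\Ex[X|T]$ meets every point of $\Theta$ by Lemma~\ref{lem:immse}. Hence $R(\Theta)\le\rho^*$.

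A subgradient of $\rho$ at $(D_0,\dots,D_K)$ provides numbers $t_k\ge0$ such that, with $W=\sum_kt_kJ_k$,
\begin{equation}\label{eq:dual}
\rho^*+\tfrac12\sum_kt_kD_k\le I(X;T)+\tfrac12\tr(WE_T)\qquad\text{for every }T.
\end{equation}
If all $t_k$ vanish, a constant $T$ gives $\rho^*=0$ and we are done. Otherwise put
\[
w=\sum_kt_kg_k,\qquad\lambda_k=t_kg_k/w,\qquad W_k=w\bar J_k .
\]
Then $\lambda$ is a probability vector, $\lambda_kW_k=t_kJ_k$, and $W=\sum_k\lambda_kW_k$.

Let $a_{k,1},\dots,a_{k,d}$ be the eigenvalues of $W^{-1}W_k$. Apply Lemma~\ref{lem:refine} to $T_k$ with $W'=W_k$, insert the result in~\eqref{eq:dual}, and average with the weights $\lambda_k$. By~\eqref{eq:Tk} the terms $t_kD_k$ cancel. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:avg}
\rho^*\le R+c(\Theta)+\tfrac d2\,\Ex\log^+(1/a),
\end{equation}
where the random variable $a$ equals $a_{k,i}$ with probability $\lambda_k/d$.

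\textbf{A scalar bound.} Since $\sum_k\lambda_kW^{-1}W_k=I$ and $\det W_k=w^d$,
\[
\Ex\,a=1,\qquad\Ex\log\frac1a=\frac1d\log\det\Big(\sum_k\lambda_k\bar J_k\Big)\le\frac{2\Gamma}d .
\]
Let $p=\Pr(a>1)$ and $q=\Ex[a\mathbf 1\{a>1\}]$. If $p=0$, then $\Ex\log^+a=0$. Otherwise $0<p<q<1$, and Jensen's inequality on $\{a>1\}$ and on its complement gives
\[
\Ex\log^+a\le p\log\frac qp,\qquad\kl(p,q)\le\Ex\log\frac1a\le\frac{2\Gamma}{d}.
\]
In both cases $\Ex\log^+a\le\psi(2\Gamma/d)$. Substitute $\log^+(1/a)=\log(1/a)+\log^+a$ in~\eqref{eq:avg}, and let $R$ decrease to $\sup_\Theta R(D,C)$. This proves (i).

\subsubsection*{Part (ii)}
For $p\in(0,1)$, let $q(p)\in(p,1)$ solve $\kl(p,q)=x$. This function is continuous, and $\psi(x)=\sup_pp\log(q(p)/p)$. Choose a rational $p=\ell/m$, with $q=q(p)$, such that $p\log(q/p)\ge\psi(x)-\varepsilon/2$. Put
\[
\eta=\frac{p(1-q)}{q(1-p)},\qquad b=p+(1-p)\eta=\frac pq,\qquad\text{so that}\quad\frac b\eta=\frac{1-p}{1-q}.
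\]

\textbf{The source.} Let $n\ge2$ and $d=mn$. Siegel's mean value theorem~\cite{Siegel} states that the average of $\sum_{v\in\Lambda\setminus\{0\}}f(v)$ over lattices $\Lambda\subset\Rb^n$ of covolume $1$ equals $\int f$. Taking $f(v)=e^{-\pi\|v\|^2}$ gives such a lattice with $\sum_{v\in\Lambda}e^{-\pi\|v\|^2}\le2$. By Poisson summation, the periodic function $z\mapsto\sum_ve^{-\pi\|v-z\|^2}$ has positive Fourier coefficients, so it is largest at $0$. Thus
\begin{equation}\label{eq:theta}
\sum_{v\in\Lambda}e^{-\pi\|v-z\|^2}\le2\qquad\text{for all }z\in\Rb^n .
\end{equation}

Let $V=(V_1,\dots,V_m)$ have independent blocks, each obtained by rounding a $\Nc(0,L^2I_n)$ vector to the nearest point of $\Lambda$. Let $H_L=H(V_1)$, which is finite. Since the cells have volume $1$, we have $H_L\ge\frac n2\log(2\pi eL^2)$. Since the cells are bounded, $\Ex\|V_1\|^2=nL^2(1+o(1))$ as $L\to\infty$. For fixed $\sigma^2>0$, maximum entropy then gives
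\begin{equation}\label{eq:block}
I\big(V_1;V_1+\Nc(0,\sigma^2I_n)\big)\le H_L-\tfrac n2\log(2\pi e\sigma^2)+o(1).
\end{equation}

For $k=0,\dots,m-1$, let $B_k$ be the diagonal matrix equal to $1$ on the $\ell$ blocks $k+1,\dots,k+\ell$ (mod $m$), and to $\eta$ on the other blocks. For $s>0$ define
\[
X=B_0^{1/2}V,\qquad S_k=\sqrt s\,B_k^{1/2}V+\Nc(0,I_d),\quad k=1,\dots,m-1 .
\]
Then $\bar J_k=B_0^{-1}B_k$ for all $k$. Every convex combination of the $B_k$ has trace $bd$, and their uniform average is $bI$. By AM--GM the uniform weights attain~\eqref{eq:Gamma}, so
\[
\Gamma=\tfrac d2\big(\log b-(1-p)\log\eta\big)=\tfrac d2\kl(p,q)=\tfrac d2\,x .
\]

\textbf{The constraints.} Let $\sigma^2=b/(2\pi\eta)$. Let $U_k$ equal $V$ on the blocks where $B_k=1$, and $V$ plus white Gaussian noise of variance $\sigma^2$ on the other blocks. Let $\Theta$ consist of the $m$ points $(D,C)$ attained by the reconstructions $B_0^{1/2}U_k$. By~\eqref{eq:block},
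\begin{equation}\label{eq:single}
\sup_\Theta R(D,C)\le mH_L-(1-p)\tfrac d2\Big(1+\log\frac b\eta\Big)+o(1).
\end{equation}
For every $k$,
\[
\Ex\,(V-U_k)^\top B_k(V-U_k)=(1-p)d\eta\sigma^2=\frac{(1-p)db}{2\pi}=:D_0 .
\]
So point $0$ has distortion $D_0$. By Lemma~\ref{lem:immse}, point $k\ge1$ has $c_k\le sD_0/2$. In particular $c(\Theta)\le sD_0/2$.

\textbf{The universal rate.} Let $Z$ be $\Theta$-universal, and take $T$ from Lemma~\ref{lem:append}. With $\tilde V=\Ex[V|T]$, the lemma gives $\Ex\,(V-\tilde V)^\top B_k(V-\tilde V)\le D_0$ for all $k$. Averaging over $k$ yields
\[
\pi\,\Ex\|V-\tilde V\|^2\le\pi D_0/b=(1-p)\tfrac d2 .
\]
Bound $H(V|T)$ by the cross-entropy with the distribution on $\Lambda^m$ proportional to $e^{-\pi\|v-\tilde V\|^2}$. Its normalizing constant is at most $2^m$ by~\eqref{eq:theta}. Hence $H(V|T)\le(1-p)\frac d2+m\log2$, and
\[
I(X;Z)\ge mH_L-(1-p)\tfrac d2-m\log2-\tfrac12msD_0 .
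\]
Subtracting~\eqref{eq:single},
\begin{align*}
A(\Theta)&\ge\tfrac d2(1-p)\log\frac{1-p}{1-q}-m\log2-\tfrac12msD_0-o(1)\\
&=\Gamma+\tfrac d2\,p\log\frac qp-\tfrac dn\log2-\tfrac12msD_0-o(1).
\end{align*}
Choose $n$ large, then $L$ large, then $s$ small. The last three terms then total at most $d\varepsilon/4$, and $c(\Theta)\le\varepsilon$. This proves (ii). \qed

%---------------------------------------------------------------------
\subsection{Proof of Theorem~\ref{thm:labels}}\label{app:labels}
Fix $R\ge0$ and let $R'=R+\Gamma+\frac d2\log(e(1+\xi))$. As in Appendix~\ref{app:general}, it suffices to find a reconstruction of rate at most $R'$ that dominates rate $R$. Lemmas~\ref{lem:KW} and~\ref{lem:additive} do not use the label model. If $I(X;X)\le R'$, take $X$ itself. Otherwise take $Y=Y_t$ with $I(X;Y)=R'$, and let $U$ have rate at most $R$.

\textbf{Distortion constraint.} Since $e(1+\xi)\ge2$, implication~\eqref{eq:key} still holds. It gives $\tr E_U\ge\Ex\|X-Y\|^2$ as before.

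\textbf{Classification constraints.} Fix $k\ge1$ and let $\tau=t\tr(J_kQ)/d$. Using $p_k(\cdot|Y)$ as a predictor of $S_k$, condition (a) gives
\[
I(X;S_k|Y)\le\Ex\,\KL\big(p_k(\cdot|X)\,\|\,p_k(\cdot|Y)\big)\le\tau d/2 .
\]
Suppose that $c:=I(X;S_k|U)<I(X;S_k|Y)$. Let $n=\lceil1/\tau\rceil$, so that $(n-1)c\le d/2$. Let $T$ consist of $U$ and $n$ conditionally independent copies of the label, the first being $S_k$. Then $I(X;T)\le R+nc$, and
\[
I(X;Y|T)\ge I(X;Y,S_k)-I(X;T)>R'-R-(n-1)c\ge\Gamma+\tfrac d2\log(1+\xi).
\]
On the other hand, condition (b) gives $\tr(J_kE_T)\le\xi d/n\le\xi\,t\tr(J_kQ)$. This contradicts Lemma~\ref{lem:additive}(b), so $Y$ dominates rate $R$. \qed

\end{document}
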